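\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\bxi}{\boldsymbol{\xi}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Exponentially-shifted Gaussian smoothing via random intervals]{Exponentially-shifted Gaussian Smoothing via Random Intervals: A Short Proof of the Complexity Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang, Chakraborty and Shanbhag showed that the exponentially-shifted Gaussian smoothing ({\bf esGs}) estimator is unbiased for the gradient of the smoothed objective and has second moment at most $4L_0^2n/\pi$. They deduced that nonsmooth convex stochastic problems, with or without decision-dependence, can be solved to accuracy $\varepsilon$ in $\cO(n\varepsilon^{-2})$ iterations. We give a short proof of this theorem under the same hypotheses. Along each coordinate, Gaussian smoothing is an expected integral over a random interval, so the estimator comes from the fundamental theorem of calculus. One argument serves all three oracle models. We also obtain the strongly convex and nonconvex rates, and show that for Lipschitz sample paths the second moment and the convex iteration complexity are free of the dimension.
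\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x),\qquad f(x)\,\triangleq\,\E\left[\,F(x,\bxi)\,\right],
\end{equation}
where $X\subseteq\R^n$ is nonempty, closed and convex, $f$ is $L_0$-Lipschitz on $\R^n$, and only sampled values of $F$ can be observed. A common approach is to run projected stochastic gradient descent on the Gaussian smoothing
\[
f_\eta(x)\,\triangleq\,\E\left[\,f(x-\eta U)\,\right],\qquad U\sim\mathcal N(0,I_n),
\]
with $\nabla f_\eta$ estimated from function values. The resulting bound on the number of iterations is proportional to the second moment of the estimator.

\subsection{Gradient estimation}
Nesterov and Spokoiny \cite{NS} bounded the second moment of the usual two-point estimator by $L_0^2(n+4)^2$. Wang, Chakraborty and Shanbhag \cite{WCS24,WCS} obtained the bound $4L_0^2n/\pi$ for the {\bf esGs} estimator, which uses $2n$ function values. For convex $f$ this gives $\cO(n\varepsilon^{-2})$ iterations and $\cO(n^2\varepsilon^{-2})$ evaluations. In simulation, the same differences are known as the coupled weak derivative of a Gaussian law with respect to its mean \cite{Pflug,MRFM}. Both lines of work differentiate the Gaussian density, split the result by sign, and identify the two parts as multiples of probability densities.

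\begin{tcolorbox}
{\bf Question I.} Can the estimator be read off from $f_\eta$, with no differentiation theorem for convolutions and no computation with the derivative of the kernel?
\end{tcolorbox}

Our answer combines two classical ideas. A symmetric unimodal law is a mixture of uniform laws (Khinchin; see \cite[\S V.9]{Feller}), and the derivative of a Steklov average is a finite difference (see \cite{ENW}). The closest earlier viewpoint is that of Parmas and Sugiyama \cite{PS}, who generate Rayleigh shifts as the edges of a random horizontal slice under the Gaussian density.

\subsection{Decision-dependence}
In performative prediction \cite{PZMH}, the law of $\bxi$ depends on $x$. The guarantees of \cite{WCS} cover two such models besides the standard one. In the first, the density of $\bxi$ is known. In the second it is unknown, but the oracle returns correlated samples at different decisions. Later work of Liu, Wan, Ye and Lui \cite{LWYL} treats nonconvex problems without this correlation, using other estimators.

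\begin{tcolorbox}
{\bf Question II.} Can the three models be handled by a single elementary argument?
\end{tcolorbox}

\subsection{Contributions}
By the \emph{main theorem} of \cite{WCS} we mean unbiasedness, the moment bound and the convex complexity bound, in all three models. It is stated there as Propositions 2.2--2.5, 3.1--3.5 and 4.2 and Corollary 4.1.

\begin{enumerate}[label=\textbf{\Roman*.},wide,labelindent=0pt,itemsep=4pt]
\item {\bf A short proof of the main theorem.} The proof consists of Proposition~\ref{prop:est}, Proposition~\ref{prop:dd} and Theorem~\ref{thm:main}. It uses only basic facts about integration and convexity. Table~\ref{tab:steps} shows what it replaces. The one-line moment estimate and the final telescoping sum are as in \cite{WCS}. The latter is the standard argument of stochastic approximation \cite{NJLS,YNS}.

\item {\bf Strongly convex and nonconvex rates.} These follow quickly from the same formulas (Propositions~\ref{prop:sc} and~\ref{prop:nc}). The nonconvex bound gains a factor $\sqrt n$ in its variance term.

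\item {\bf A dimension-free bound.} If the sample paths are themselves Lipschitz, the second moment is at most $2\sqrt2L_0^2$ (Proposition~\ref{prop:free}). We are not aware of an earlier statement of this bound.
\end{enumerate}

\begin{table}[htb]
\footnotesize
\centering
\caption{Ingredients of the two proofs}\label{tab:steps}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.7cm} p{7.2cm} p{4.8cm}}
\hline
Step & In \cite{WCS} & Here\\
\hline
Gradient formula & Differentiation of convolutions, then splitting and substitution (Props.~2.1, 2.2) & Moving the ends of an interval\\
Smoothing error & Polar coordinates, Gamma function, Gautschi's inequality (Lemma 2.3) & $\E\|U\|\le\sqrt n$, as in \cite{NS}\\
Oracle models & Separate statements (Props.~2.3--2.5, 3.2--3.5) & One random field\\
Known density & A divergence inequality quoted from \cite[Lemma 8.4]{BLM} & $|a-b|\le M|\ln a-\ln b|$ on $(0,M]$\\
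\hline
\end{tabular}
\end{table}

The high-probability and almost sure results of \cite{WCS} are separate from its main theorem, and we do not treat them. Section~\ref{sec:est} analyzes the estimator and Section~\ref{sec:dd} brings in decision-dependence. Sections~\ref{sec:cvx} and~\ref{sec:nc} deal with convex and nonconvex objectives.

\medskip
\noindent{\em Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $\|Y\|_{L^2}\triangleq(\E Y^2)^{1/2}$. The vector $(t,y^{-i})$ is $y$ with its $i$-th coordinate replaced by $t$.

\section{Gaussian smoothing via random intervals}\label{sec:est}

\subsection{The oracle and the estimator}
We use one property of the oracle.

\begin{assumption}\label{asm:G}
The oracle draws independent copies of a jointly measurable random field $(G(x))_{x\in\R^n}$ and evaluates each copy at any requested points. For all $x,y\in\R^n$,
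\[
\E\,G(x)=f(x)\qquad\text{and}\qquad \|G(x)-G(y)\|_{L^2}\le L_0\|x-y\|.
\]
\end{assumption}

In the standard model $G(x)=F(x,\bxi)$, and this is \cite[Assumption 2.2]{WCS}. It implies that $f$ is $L_0$-Lipschitz. Since $\E\|U\|\le(\E\|U\|^2)^{1/2}=\sqrt n$, we have, with $f_0=f$,
\begin{equation}\label{eq:bias}
|f_\eta(x)-f_{\eta'}(x)|\le L_0\sqrt n\,|\eta-\eta'|\qquad(\eta,\eta'\ge0).
\end{equation}

Let $R\triangleq\sqrt{2V}$, where $V$ is exponential with mean one. Thus
\begin{equation}\label{eq:tail}
\PP(R>|t|)=e^{-t^2/2}\qquad\text{and}\qquad \E R^2=2.
\end{equation}
With $R$, $U$ and $G$ independent, the {\bf esGs} estimator $g_\eta(x)$ has components
\[
g^i_\eta(x)\,\triangleq\,\frac{G(x_i+\eta R,\,x^{-i}-\eta U^{-i})-G(x_i-\eta R,\,x^{-i}-\eta U^{-i})}{\eta\sqrt{2\pi}},\qquad i=1,\dots,n.
\]

\subsection{Unbiasedness and the moment bound}

\begin{proposition}\label{prop:est}
Let Assumption~\ref{asm:G} hold and let $\eta>0$. Then $f_\eta\in C^1(\R^n)$, and for every $x$,
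\[
\E\,g_\eta(x)=\nabla f_\eta(x)\qquad\text{and}\qquad \E\|g_\eta(x)\|^2\le\sigma^2\triangleq\tfrac4\pi L_0^2n.
\]
\end{proposition}

\begin{proof}
The two points in $g_\eta^i(x)$ are $2\eta R$ apart. Conditioning on $(R,U)$ gives $\E|g^i_\eta(x)|^2\le 4L_0^2\,\E R^2/(2\pi)=4L_0^2/\pi$, and we sum over $i$.

By \eqref{eq:tail}, the density of $x_i-\eta U_i$ at $t$ is $\PP(|t-x_i|<\eta R)/(\eta\sqrt{2\pi})$. As $f$ grows at most linearly, Fubini's theorem gives
\begin{equation}\label{eq:key}
f_\eta(x)=\frac1{\eta\sqrt{2\pi}}\;\E\int_{x_i-\eta R}^{x_i+\eta R}f(t,\,x^{-i}-\eta U^{-i})\,dt .
\end{equation}
Here $x_i$ occurs only in the limits. The $x_i$-derivative of the integral is therefore the difference of the values of $f$ at the two ends, which is continuous in $x$ and bounded by $2L_0\eta R$. By dominated convergence, $\partial_if_\eta$ exists, is continuous, and satisfies
\begin{equation}\label{eq:grad}
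\partial_if_\eta(x)=\frac{\E\left[f(x_i+\eta R,\,x^{-i}-\eta U^{-i})-f(x_i-\eta R,\,x^{-i}-\eta U^{-i})\right]}{\eta\sqrt{2\pi}} .
\end{equation}
The right side is $\E\,g^i_\eta(x)$, again by conditioning on $(R,U)$.
\end{proof}

\begin{remark}\label{rem:sharp}
The moment bound is an equality for $G(x)=L_0\,\bxi^\top x$ with $\bxi\sim\mathcal N(0,I_n)$.
\end{remark}

\section{Decision-dependent oracles}\label{sec:dd}

Now let $f(x)=\E_{\bxi\sim\mathcal D(x)}[\hat F(x,\bxi)]$. In each model it suffices to exhibit a field satisfying Assumption~\ref{asm:G}. With the fields below, $g_\eta$ is exactly the corresponding estimator of \cite{WCS}.

\subsection{Known density}
Suppose $\mathcal D(x)$ has a known density $p_x$. Fix a positive density $\tilde p$, draw $\bxi\sim\tilde p$, and put
\[
r_x\triangleq p_x(\bxi)/\tilde p(\bxi),\qquad G(x)\triangleq r_x\,\hat F(x,\bxi).
\]
The hypotheses are those of \cite[Assumption 3.1]{WCS}.

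\begin{assumption}\label{asm:dd}
For all $x,y\in\R^n$ the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Almost surely, $r_x\le M$, and $|\hat F(x,\bxi)|\le M_f$ if $r_x>0$.
\item $\|\hat F(x,\bxi)-\hat F(y,\bxi)\|_{L^2}\le\hat L_f\|x-y\|$.
\item The symmetric Kullback--Leibler divergence $\int(p_x-p_y)\ln(p_x/p_y)$ is at most $L_\xi^2\|x-y\|^2$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:dd}
Assumption~\ref{asm:dd} implies Assumption~\ref{asm:G} with $L_0=M\hat L_f+\sqrt M\,M_fL_\xi$.
\end{proposition}

\begin{proof}
Clearly $\E\,G(x)=f(x)$. By (iii), $r_x$ and $r_y$ almost surely vanish together, and that event contributes nothing below. For $a,b\in(0,M]$ the mean value theorem gives $|a-b|\le M|\ln a-\ln b|$. Hence
\[
\E(r_x-r_y)^2\le M\,\E\left[(r_x-r_y)\ln\frac{r_x}{r_y}\right]=M\int(p_x-p_y)\ln\frac{p_x}{p_y}\le ML_\xi^2\|x-y\|^2 .
\]
Now take $L^2$ norms in $|G(x)-G(y)|\le M\,|\hat F(x,\bxi)-\hat F(y,\bxi)|+M_f\,|r_x-r_y|$.
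\end{proof}

This $L_0$ is at most the constant $\bigl(2M^2\hat L_f^2+2MM_f^2L_\xi^2\bigr)^{1/2}$ used in \cite{WCS}.

\subsection{Unknown density}
Here the oracle samples a field $(\bxi_x)$ with $\bxi_x\sim\mathcal D(x)$ and returns $G(x)\triangleq\hat F(x,\bxi_x)$. Then $\E\,G(x)=f(x)$, and \cite[Assumption 3.2]{WCS} is precisely the inequality in Assumption~\ref{asm:G}.

\section{Nonsmooth convex optimization}\label{sec:cvx}

Fix $x_0\in X$ and positive sequences $\{\gamma_k\}$, $\{\eta_k\}$. With an independent copy of $(R,U,G)$ at each step, set
\begin{equation}\label{eq:alg}
x_{k+1}=\Pi_X\left[\,x_k-\gamma_k\,g_{\eta_k}(x_k)\,\right],\qquad \bar x_K\triangleq\frac{\sum_{k<K}\gamma_kx_k}{\sum_{k<K}\gamma_k}.
\end{equation}

\subsection{Rate and complexity guarantees}

\begin{theorem}[{\bf Convex objectives}]\label{thm:main}
Let Assumption~\ref{asm:G} hold, as it does in all three models. Suppose $f$ is convex and attains its minimum $f^*$ over $X$ at $x^*$, and let $a_0=\|x_0-x^*\|$. Then for every $K\ge1$,
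\begin{equation}\label{eq:rate}
\E f(\bar x_K)-f^*\le\frac{a_0^2+\sum_{k<K}\left(2L_0\sqrt n\,\gamma_k\eta_k+\sigma^2\gamma_k^2\right)}{2\sum_{k<K}\gamma_k}.
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)},wide,labelindent=0pt]
\item If $\gamma_k=\eta_k=1/\sqrt{n(k+1)}$, then
\[
\E f(\bar x_K)-f^*\le\frac{a_0^2\sqrt n+\left(2L_0+\frac4\pi L_0^2\sqrt n\right)(1+\ln K)}{4(\sqrt{K+1}-1)}.
\]
\item If $\gamma_k=D/(L_0\sqrt{nK})$ and $\eta_k=1/\sqrt{nK}$ for a constant $D>0$, then
\[
\E f(\bar x_K)-f^*\le L_0\sqrt{\frac nK}\left(\frac{a_0^2}{2D}+\frac{2D}\pi+\frac1{\sqrt n}\right).
\]
So expected error $\varepsilon$ is reached in $\cO(n\varepsilon^{-2})$ iterations and $\cO(n^2\varepsilon^{-2})$ function evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $f_\eta$ is an average of translates of $f$, so it is convex, and $f_\eta\ge f$ by Jensen's inequality. Together with \eqref{eq:bias}, this gives
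\[
\nabla f_\eta(x)^\top(x-x^*)\ge f_\eta(x)-f_\eta(x^*)\ge f(x)-f^*-L_0\sqrt n\,\eta .
\]
Expand the square in $\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\gamma_kg_{\eta_k}(x_k)\|^2$ and apply Proposition~\ref{prop:est} conditionally on $x_k$. For $b_k\triangleq\E\|x_k-x^*\|^2$ we obtain
\begin{equation}\label{eq:step}
b_{k+1}\le b_k-2\gamma_k\left(\E f(x_k)-f^*\right)+2L_0\sqrt n\,\gamma_k\eta_k+\sigma^2\gamma_k^2 .
\end{equation}
Summing over $k<K$ and using the convexity of $f$ gives \eqref{eq:rate}. For (a), use $\sum_{j=1}^Kj^{-1}\le1+\ln K$ and $\sum_{j=1}^Kj^{-1/2}\ge2(\sqrt{K+1}-1)$. For (b), substitute the parameters and recall that a step uses $2n$ evaluations.
\end{proof}

This completes the proof of the main theorem.

\begin{remark}
In \cite[Proposition 4.2]{WCS} the denominator in (a) is printed as $4\sqrt{K+1}$, although the integral in the proof there gives $4(\sqrt{K+1}-1)$. The printed form fails for $n=K=1$, $X=\R$, $G(x)=|x|$ and $x_0=1$: the error is $1$, while the bound is $(1+2\sqrt2+4/\pi)/(4\sqrt2)<0.91$. The order of the rate is unaffected.
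\end{remark}

\subsection{Strongly convex objectives}
The next bound implies that of \cite[Proposition 4.4]{WCS}. The induction is the usual one \cite{NJLS}.

\begin{proposition}\label{prop:sc}
In the setting of Theorem~\ref{thm:main}, suppose also that $f$ is $\mu$-strongly convex on $X$. Let $\gamma_k=\eta_k=\theta/k$ for $k\ge1$, where $q\triangleq\mu\theta>1$. Then for all $k\ge1$,
\[
\E\|x_k-x^*\|^2\le\frac Qk,\qquad Q\triangleq\frac{\theta^2\left(2L_0\sqrt n+\sigma^2\right)}{q-1}.
\]
\end{proposition}

\begin{proof}
Let $x\in X$ and $d=\|x-x^*\|$. The function $\psi(t)=f(x^*+t(x-x^*))-\mu d^2t^2/2$ is convex on $[0,1]$ and $\psi'(0+)\ge0$, so it is nondecreasing. From $\psi(1)\ge\psi(0)$ we get $f(x)-f^*\ge\mu d^2/2$. From $0\le\psi'(1-)\le L_0d-\mu d^2$ we get $d\le L_0/\mu$.

Since $\sigma^2\ge L_0^2$, the second fact gives $b_k\le Q(q-1)/q^2\le Q/(q+1)$, which settles $k\le q+1$. For $k\ge q$, the first fact, \eqref{eq:step} and induction give
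\[
b_{k+1}\le\Bigl(1-\frac qk\Bigr)\frac Qk+\frac{(q-1)Q}{k^2}=\frac{(k-1)Q}{k^2}\le\frac Q{k+1}.\qedhere
\]
\end{proof}

\subsection{Lipschitz sample paths}
By Remark~\ref{rem:sharp}, the factor $n$ in $\sigma^2$ is necessary under Assumption~\ref{asm:G}. It disappears when $F(\cdot,\xi)$ is $L_0$-Lipschitz for almost every $\xi$, which is the setting of the introduction of \cite{WCS}. The argument is the weighted Cauchy--Schwarz method familiar from Hardy's inequality \cite{Muck}.

\begin{proposition}\label{prop:free}
Let Assumption~\ref{asm:G} hold. Suppose $G$ is almost surely $\Lambda$-Lipschitz, where $\E\Lambda^2\le L_0^2$. Then $\E\|g_\eta(x)\|^2\le2\sqrt2\,L_0^2$ for all $x$ and all $\eta>0$.
\end{proposition}

\begin{proof}
Fix $i$, condition on $G$ and $U^{-i}$, and let $h(t)=\eta^{-1}G(x_i-\eta t,\,x^{-i}-\eta U^{-i})$. For $|t|\le R$ we have $t^2\le R^2-(R-|t|)^2$, so $\int_{-R}^Re^{t^2/4}dt\le2\sqrt\pi\,e^{R^2/4}$. By the Cauchy--Schwarz inequality,
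\[
|g^i_\eta(x)|^2=\frac1{2\pi}\left(\int_{-R}^Rh'(t)\,dt\right)^2\le\frac{e^{R^2/4}}{\sqrt\pi}\int_{-R}^Rh'(t)^2e^{-t^2/4}\,dt .
\]
Moreover, $\E\bigl[e^{R^2/4}\mathbf 1_{\{R>|t|\}}\bigr]=\int_{t^2/2}^\infty e^{-v/2}dv=2e^{-t^2/4}$. Averaging first over $R$ and then over $G$ and $U^{-i}$ yields
\[
\E|g^i_\eta(x)|^2\le\frac2{\sqrt\pi}\,\E\int_\R h'(t)^2e^{-t^2/2}\,dt=2\sqrt2\;\E\,|\partial_iG(x-\eta U)|^2 .
\]
Sum over $i$. By Rademacher's theorem, a Lipschitz function is differentiable almost everywhere, so $\sum_i|\partial_iG(x-\eta U)|^2\le\Lambda^2$ almost surely.
\end{proof}

\begin{remark}
In this case \eqref{eq:rate} holds with $2\sqrt2L_0^2$ in place of $\sigma^2$. The choice $\gamma_k=D/(L_0\sqrt K)$, $\eta_k=1/\sqrt{nK}$ then gives $\cO(\varepsilon^{-2})$ iterations and $\cO(n\varepsilon^{-2})$ evaluations. Shamir \cite{Shamir} obtained this number of evaluations with a two-point estimator and $\cO(n\varepsilon^{-2})$ iterations.
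\end{remark}

\section{Nonsmooth nonconvex optimization}\label{sec:nc}

The following sharpens \cite[Proposition 5.3]{WCS}. We use the descent argument of \cite{GL} and the known fact \cite{DBW} that $\nabla f_\eta$ has a dimension-free Lipschitz constant, which we rederive from \eqref{eq:grad}.

\begin{proposition}\label{prop:nc}
Let Assumption~\ref{asm:G} hold, let $X=\R^n$, and suppose $\Delta\triangleq f(x_0)-\inf f<\infty$. Then the iterates \eqref{eq:alg} satisfy
\[
\sum_{k<K}\gamma_k\,\E\|\nabla f_{\eta_k}(x_k)\|^2\le\Delta+L_0\sqrt n\Bigl(\eta_0+\sum_{k=1}^{K-1}|\eta_k-\eta_{k-1}|\Bigr)+\frac{L_0\sigma^2}{\sqrt{2\pi}}\sum_{k<K}\frac{\gamma_k^2}{\eta_k}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:grad}, $\partial_1f_\eta$ is Lipschitz with constant $2L_0/(\eta\sqrt{2\pi})$. The law of $U$ is orthogonally invariant, so this holds in every orthonormal basis. Taking the first axis along $\nabla f_\eta(x)-\nabla f_\eta(y)$ shows that $\nabla f_\eta$ has the same Lipschitz constant. Taylor's formula and Proposition~\ref{prop:est} now give
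\[
\gamma_k\,\E\|\nabla f_{\eta_k}(x_k)\|^2\le\E f_{\eta_k}(x_k)-\E f_{\eta_k}(x_{k+1})+\frac{L_0\sigma^2}{\sqrt{2\pi}}\,\frac{\gamma_k^2}{\eta_k}.
\]
Sum over $k<K$, and use \eqref{eq:bias} and $f_{\eta_{K-1}}\ge\inf f$.
\end{proof}

\begin{remark}
Let $\eta_k=\eta$, and draw $J\in\{0,\dots,K-1\}$ independently, with probabilities proportional to $\gamma_k$. For $\gamma_k=\eta\varepsilon^2/(L_0\sigma^2)$, the proposition gives $\E\|\nabla f_\eta(x_J)\|^2\le\varepsilon^2$ once
\[
K\ge\tfrac8\pi\left(L_0^3\Delta\,n\,\eta^{-1}+L_0^4n^{3/2}\right)\varepsilon^{-4}.
\]
For the steps $\gamma_k=\eta/(L_0\sqrt{n(k+1)})$ of \cite[Proposition 5.4]{WCS}, it gives a count of order $(L_0^2\Delta^2n\,\eta^{-2}+L_0^4n^2)\varepsilon^{-4}$, up to logarithms. The count printed there has $\eta^{-1}$, but the inequality from which it is derived also yields $\eta^{-2}$. The constant step above does achieve the dependence $n\eta^{-1}$.
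\end{remark}

\section{Concluding remarks}\label{sec:conc}

The {\bf esGs} estimator is unbiased because the tail of $\sqrt{2V}$ is a multiple of the Gaussian density. This identity turns $f_\eta$ into the expected integral \eqref{eq:key}, whose derivative is a difference of two function values. Mean-square Lipschitz continuity of the oracle justifies the differentiation and bounds the second moment. Decision-dependence enters only when that property is checked.

\end{document}
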